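\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bX}{\mathbf X}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Xm}{\mathrm X_{\max}}
\newcommand{\CD}{C_{\mathrm D}}

\title{Minimax Error Bounds for Noisy Inductive Matrix Completion\\ with Sparse Factors and Log-Concave Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inductive matrix completion (IMC) uses row and column features to estimate a matrix from noisy observations of some of its entries. This paper considers the model $\bA\bP\bQ\bB$, with known features $\bA,\bB$ and unknown sparse factors $\bP,\bQ$. The oracle inequality of Soni, Chevalier and Jain for this model contains a logarithm of the matrix size and a uniform bound on the Kullback--Leibler divergence. We prove an oracle inequality in squared Hellinger distance that contains neither. It holds with one absolute constant for all feature matrices and all likelihoods that are log-concave in the matrix entry. It needs no boundedness, smoothness or incoherence, and the model may be misspecified. A matching lower bound determines the minimax risk over worst-case features, up to absolute constants, for every such likelihood and every sparsity level. We also show that the result can fail without log-concavity, and we specialize it to Gaussian, Laplace, Poisson, one-bit and uniform noise.
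\end{abstract}

\section{Introduction}
In many matrix completion problems the rows and columns come with features, such as descriptions of users and items. The IMC model \cite{JD,Xu} uses them by writing the unknown $n_1\times n_2$ matrix as
\begin{equation}\label{eq:model}
\bX=\bA\bP\bQ\bB .
\end{equation}
Here $\bA\in\R^{n_1\times r_1}$ and $\bB\in\R^{r_2\times n_2}$ are known, while $\bP\in\R^{r_1\times r}$ and $\bQ\in\R^{r\times r_2}$ are unknown and possibly sparse.

Soni, Chevalier and Jain \cite{SCJ} analyzed penalized maximum likelihood for \eqref{eq:model} when $m$ entries are observed on average. Their candidates have bounded factors, quantized to $L_{\rm lev}\ge n_1\vee n_2$ levels. Their main theorem bounds the per-entry negative log Hellinger affinity by a Kullback--Leibler (KL) approximation error plus a term of order
\begin{equation}\label{eq:old}
(1+\CD)\,\frac{\|\bP\|_0+\|\bQ\|_0}{m}\,\log L_{\rm lev},
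\end{equation}
where $\CD$ bounds the entrywise KL divergence between the truth and every candidate. The logarithm grows with $n_1,n_2$ even when the factors stay fixed, and it is at least $\frac12\log m$. The constant $\CD$ is infinite for uniform noise, for Poisson rates that may vanish, and for logistic observations of unbounded entries.

We remove both factors for all log-concave likelihoods, measuring error in squared Hellinger distance. For dense factors our rate is $r(r_1+r_2)/m$. For sparse factors the only logarithms left are those that count supports, and they are necessary.

\subsection{Related Works}
The analysis in \cite{SCJ} builds on \cite{SJHG}, which treats sparse factor models without features; lower bounds for that setting are in \cite{SH}. Sharp rates without features are known for several structured and low-rank models \cite{KLTZ,LW}. For IMC, Ledent et al.\ \cite{Led} give generalization bounds for nuclear-norm methods. Yang and Ma \cite{YM} analyze an efficient algorithm for additive noise, with bounds involving incoherence parameters, a condition number and $\log(n_1\vee n_2)$.

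The strongest results we know that apply to arbitrary features and unbounded entries come from $\rho$-estimation \cite{BBS}. For exponential families, Baraud and Chen \cite{BC} prove a Hellinger oracle inequality without $\CD$, and Chen \cite{Chen} adds model selection. Their complexity term for a class of VC dimension $V$ and $m$ observations is $V(1+\log_+(m/V))/m$. Theorem~\ref{thm:lower}(b) shows that VC dimension and unimodality of the likelihood do not suffice to remove this logarithm. General covering bounds for polynomial images \cite{ZK} also contain a logarithm, that of the ambient dimension.

Our proofs borrow several ideas. Lemma~\ref{lem:entropy} is a metric version of the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{RBG}, combined with the rank argument for fooling sets \cite{DHS}. Our tests are weighted Scheff\'e tests \cite{DL}, aggregated as in $\rho$-estimation; see \cite{CL} for other minimum-distance estimators under Hellinger loss. Removing a logarithm by learning in stages is familiar from optimal PAC learning \cite{Han}. We adapt to sparsity by Lepski's method \cite{Lep}, and Corollary~\ref{cor:sampling} uses the leave-one-out argument of \cite{HLW}. Theorem~\ref{thm:lower}(b) adapts the phenomenon found for classification with bounded noise in \cite{MN}.

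\subsection{Specific Contributions}
Theorem~\ref{thm:main} is the new oracle inequality, and Theorem~\ref{thm:lower} shows that its rate is optimal for each noise model it covers. The proof has two new ingredients. Lemma~\ref{lem:weights} shows that, in any log-concave family, Hellinger distance is controlled by a weighted total variation distance whose weights grow at most quadratically in the parameter. Lemma~\ref{lem:entropy} shows that such weights, evaluated on a bilinear model, have entropy independent of the number of observations. Neither lemma requires convexity of the model or differentiability of the likelihood.

\subsection{Preliminaries}
Densities are taken with respect to a fixed $\sigma$-finite Borel measure on $\R$. We write $\mathrm D(p\|q)$ for the KL divergence, $\mathrm A(p,q)=\int\sqrt{pq}$ for the affinity, and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. With $b=-2\log\mathrm A(p,q)$ we have $h^2=2(1-e^{-b/2})$, and so
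\begin{equation}\label{eq:compare}
\frac{b}{1+b/2}\le h^2(p,q)\le b\le \mathrm D(p\|q).
\end{equation}
We often use the pointwise inequalities
\begin{equation}\label{eq:elem}
\begin{gathered}
q\le 2p+2(\sqrt p-\sqrt q)^2,\\
(\sqrt p-\sqrt q)^2\le|p-q|\le(\sqrt p-\sqrt q)^2+2\sqrt p\,|\sqrt p-\sqrt q|.
\end{gathered}
\end{equation}
The letters $C,c$ denote positive absolute constants that may change between occurrences, $\|\cdot\|_0$ counts nonzero entries, and $\vee,\wedge$ denote maximum and minimum. Besides symmetrization and contraction \cite{LT}, we use four standard facts.
\begin{enumerate}
\item[(F1)] Any $N\ge s$ real polynomials of degree at most two in $s$ variables realize at most $(CN/s)^s$ sign vectors in $\{-1,0,1\}^N$ (Warren's bound; see \cite{GJ}).
\item[(F2)] A class of indicators of VC dimension at most $V$ has an $\epsilon$-net of size $(2/\epsilon)^{CV}$ in $L_2$ of any probability measure, for $0<\epsilon\le1$ \cite{Hau}.
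\item[(F3)] Suppose that $T\subset\R^N$ lies in the centered Euclidean ball of radius $R$ and has $\epsilon R$-nets of size $(2/\epsilon)^V$ for all $0<\epsilon\le1$, with $V\ge1$. Then $\E\sup_{a\in T}|\sum_i\varepsilon_ia_i|\le CR\sqrt V$ for independent random signs $\varepsilon_i$ (Dudley's bound; see \cite{LT}).
\item[(F4)] Let $Z=\sup_\phi|\sum_i(\phi(Z_i)-\E\phi(Z_i))|$, where the $Z_i$ are independent and $\phi$ ranges over a countable class with $|\phi|\le1$ and $\sum_i\E\phi(Z_i)^2\le v$. Then $Z\le2\E Z+C(\sqrt{v\xi}+\xi)$ with probability at least $1-e^{-\xi}$ \cite{KR}.
\end{enumerate}

\section{Problem Statement and Recovery Result}
Each location $(i,j)$ belongs to the sample $\cS$ independently with probability $\gamma=m/(n_1n_2)$. We observe $Y_{ij}$ for $(i,j)\in\cS$. The $Y_{ij}$ are independent of each other and of $\cS$, and have arbitrary unknown densities $p^*_{ij}$.

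The noise model is a family of densities $(p_x)_{x\in I}$ indexed by an interval $I\subseteq\R$. We call it \emph{log-concave} if
\begin{equation}\label{eq:lc}
p_{(1-a)x+ax'}(y)\ge p_x(y)^{1-a}p_{x'}(y)^a\qquad\text{for all }y,\ \ x,x'\in I,\ \ 0<a<1 .
\end{equation}
The densities may vanish, and their supports may depend on $x$. Examples are additive noise with any log-concave density, every exponential family in its natural parameter, Poisson counts with mean $x\ge0$, and one-bit observations with a logistic or probit link. The loss is
\[
\cL(\bX)=\frac1{n_1n_2}\sum_{i,j}h^2(p^*_{ij},p_{X_{ij}}).
\]

Let $r\le r_1\wedge r_2$. Call an integer triple $(k,s_1,s_2)$ \emph{admissible} if $1\le k\le r$, $k\le s_1\le kr_1$ and $k\le s_2\le kr_2$. For such a triple, let $\cM(k,s_1,s_2)$ be the set of matrices $\bA\bP\bQ\bB$ with entries in $I$, where $\bP\in\R^{r_1\times k}$, $\bQ\in\R^{k\times r_2}$, $\|\bP\|_0\le s_1$ and $\|\bQ\|_0\le s_2$. Put
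\[
\Delta(k,s_1,s_2)=s_1\log\frac{ekr_1}{s_1}+s_2\log\frac{ekr_2}{s_2}\ \ge\ s_1+s_2\ \ge\ 2,
\]
and let $\Delta(\bX)$ be the least such value with $\bX\in\cM(k,s_1,s_2)$. In a nonzero matrix \eqref{eq:model} we may delete every inner index whose column of $\bP$ or row of $\bQ$ vanishes. This gives
\begin{equation}\label{eq:Delta}
\Delta(\bX)\le\min\bigl\{\|\bP\|_0\log(er_1)+\|\bQ\|_0\log(er_2),\ r(r_1+r_2)\bigr\}.
\end{equation}
The candidate class $\cX$ is any nonempty set of matrices \eqref{eq:model} with entries in $I$. It may be the grid of \cite{SCJ}, or the set of all such matrices.

\begin{theorem}\label{thm:main}
For any $\bA,\bB,\cX,m$ and any log-concave noise model, there is a randomized estimator $\widehat\bX\in\cX$ such that, for all densities $p^*_{ij}$ and all $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
\cL(\widehat\bX)\le C\inf_{\bX\in\cX}\left\{\cL(\bX)+\frac{\Delta(\bX)+\xi}{m}\right\}.
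\]
In particular,
\begin{equation}\label{eq:main}
\E\,\cL(\widehat\bX)\le C\inf_{\bX\in\cX}\left\{\cL(\bX)+\frac{\Delta(\bX)}{m}\right\}.
\end{equation}
The constant $C$ is absolute.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The estimator does not need to know the rank or the sparsities. By \eqref{eq:Delta}, its complexity term does not depend on $n_1,n_2$, on a grid, or on the magnitude of any matrix. Its approximation term is at most the KL term of \cite{SCJ}, up to the constant, and stays small when a small fraction of the entries is corrupted arbitrarily.

The result also transfers to the loss of \cite{SCJ}. If $p^*_{ij}=p_{X^*_{ij}}$ with $\bX^*\in\cX$, then \eqref{eq:compare} and \eqref{eq:main} give
\[
\frac{1}{n_1n_2}\E\sum_{i,j}-2\log\mathrm A(p_{\widehat X_{ij}},p_{X^*_{ij}})\le C(1+\CD)\frac{\Delta(\bX^*)}m .
\]
For dense factors this removes the whole logarithm from \eqref{eq:old}. If $\bX^*\notin\cX$, this conversion multiplies the approximation term by $1+\CD$ as well.

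Our estimator is built from tests, and we make no claim that penalized maximum likelihood attains \eqref{eq:main}. As in \cite{SCJ}, no efficient algorithm is provided. Unlike \cite{SCJ}, we restrict the noise model, but Section~\ref{sec:lower} shows that some restriction is necessary. The remark ending Section~\ref{sec:proof} covers certain other models, including Cauchy noise.

\subsection{Implications for Specific Noise and Sampling Models}
\begin{corollary}\label{cor:noise}
Suppose that $p^*_{ij}=p_{X^*_{ij}}$, where $\bX^*$ has the form \eqref{eq:model} and has entries in $I$. Let $\cX$ be the set of all such matrices, and put $\Delta^*=\Delta(\bX^*)$.
\begin{enumerate}
\item[(a)] For Gaussian or Laplace noise of scale $\sigma$, with $I=[-\Xm,\Xm]$,
\[
\E\|\widehat\bX-\bX^*\|_F^2/(n_1n_2)\le C(\sigma^2+\Xm^2)\Delta^*/m .
\]
\item[(b)] For Poisson counts, with $I=[0,\Xm]$,
\[
\E\|\widehat\bX-\bX^*\|_F^2/(n_1n_2)\le C(\Xm+\Xm^2)\Delta^*/m .
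\]
\item[(c)] For Bernoulli$(F(x))$ observations with $F$ and $1-F$ log-concave, with $I=\R$ and $F$ applied entrywise,
\[
\E\|F(\widehat\bX)-F(\bX^*)\|_F^2/(n_1n_2)\le C\Delta^*/m .
\]
\item[(d)] For noise uniform on $[-\sigma,\sigma]$, with $I=[-\Xm,\Xm]$,
\[
\E\sum_{i,j}|\widehat X_{ij}-X^*_{ij}|/(n_1n_2)\le C(\sigma+\Xm)\Delta^*/m .
\]
\end{enumerate}
\end{corollary}

Part (a) sharpens the Gaussian corollary of \cite{SCJ}. In parts (b)--(d), $\CD$ is in general infinite, so \eqref{eq:old} gives no bound.

Uniform sampling is not needed if the estimate is allowed to leave $\cX$.

\begin{corollary}\label{cor:sampling}
Suppose instead that the locations are sampled independently with arbitrary unknown probabilities $\gamma_{ij}$. For every log-concave noise model there is an estimator $\check\bX$ with entries in $I$ such that
\[
\E\sum_{i,j}\gamma_{ij}h^2(p^*_{ij},p_{\check X_{ij}})\le C\inf_{\bX\in\cX}\Bigl\{\sum_{i,j}\gamma_{ij}h^2(p^*_{ij},p_{X_{ij}})+\Delta(\bX)\Bigr\}.
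\]
\end{corollary}

\subsection{Optimality}\label{sec:lower}
Return to uniform sampling. For an admissible triple, write $\Delta=\Delta(k,s_1,s_2)$ and
\[
\mathcal R=\inf_{\widehat\bX}\ \sup_{\bX^*\in\cM(k,s_1,s_2)}\E\,\cL(\widehat\bX),\qquad\text{where }p^*_{ij}=p_{X^*_{ij}} .
\]

\begin{theorem}\label{thm:lower}
In each case below, for all sufficiently large $n_1,n_2$ there are feature matrices for which the stated bound holds.
\begin{enumerate}
\item[(a)] Let $r_1,r_2\ge2$, and fix any admissible triple, any $m>0$, any noise model and any $x_0,x_1\in I$. Then $\mathcal R\ge c\min\{h^2(p_{x_0},p_{x_1}),\Delta/m\}$.
\item[(b)] Let $r_1,r_2\ge3$, $(k,s_1,s_2)=(r,rr_1,rr_2)$ and $m\ge\Delta=r(r_1+r_2)$. For Bernoulli$(F(x))$ observations with $I=\R$ and $F(x)=\frac14\vee\bigl((\frac12+\frac x4)\wedge\frac34\bigr)$, we have $\mathcal R\ge c(\Delta/m)\log(em/\Delta)$.
\end{enumerate}
\end{theorem}

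Thus, for every log-concave model with Hellinger diameter $h_*$, the minimax risk over worst-case features is of order $\min\{h_*^2,\Delta/m\}$, with absolute constants on both sides. Part (b) shows that Theorem~\ref{thm:main} is false for general noise, even for a monotone Lipschitz link with $\CD<1$.

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
The Hellinger metric is separable, and $\Delta(\cdot)$ takes finitely many values. Passing to a countable Hellinger-dense subset of each level set of $\Delta$, we may assume that $\cX$ is countable. Let $\Gamma\subset\R$ be the countable additive group generated by the entries of its members.

A \emph{gauge} is a nondecreasing function $w:[0,\infty)\to[0,\infty)$ such that $w(0)=0$ and $w(v)/v^2$ is nonincreasing on $(0,\infty)$. The first lemma builds gauges from the noise model, the second bounds their entropy, and the third uses them to improve a preliminary estimate. We then iterate this improvement.

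\begin{lemma}\label{lem:weights}
Assume \eqref{eq:lc} and fix $x\in I\cap\Gamma$. Write $U=(I-x)\cap\Gamma$, $q_u=p_{x+u}$, $g=q_0$ and $d(u)=h(g,q_u)$. There are gauges $w_y\le1$, measurable in $y$, such that for all $u,u'\in U$,
\begin{align}
\int w_y(|u|)^2g&\le C\,d(u)^2,\label{eq:budget}\\
h^2(q_u,q_{u'})&\le C\int w_y(|u|\vee|u'|)\,|q_u-q_{u'}|+\frac{(d(u)+d(u'))^2}{256}.\label{eq:detect}
\end{align}
\end{lemma}

\begin{proof}
We may assume $U\ne\{0\}$. Where $g(y)>0$, the function $\ell(u)=\log(q_u(y)/g(y))$ is concave on $I-x$, takes values in $[-\infty,\infty)$, and has $\ell(0)=0$.

\emph{Step 1: intermediate parameters.} Let $z=au$ with $0<a<1$, and put $f=g^{1-a}q_u^a\le q_z$. Since $f+g^aq_u^{1-a}\ge2\sqrt{gq_u}$ and $\int g^aq_u^{1-a}\le1$, we have $\int f\ge1-d(u)^2$. Hence $\int(\sqrt{q_z}-\sqrt f)^2\le\int(q_z-f)\le d(u)^2$. As $f$ lies between $g$ and $q_u$, the triangle inequality gives
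\begin{equation}\label{eq:mono}
d(z)\le2d(u)\qquad\text{for $z$ between $0$ and $u$.}
\end{equation}

Let $\psi_u=1\wedge(|q_u-g|/g)$, with $0/0=0$. On $\{g>0\}$ define $\chi_u\ge\psi_u$ by
\[
\chi_u^2=\psi_u^2+(q_{u/2}-\sqrt{gq_u})/g .
\]
We have $\psi_u^2g\le6(\sqrt{q_u}-\sqrt g)^2$ and $\int(q_{u/2}-\sqrt{gq_u})=d(u)^2/2$. This gives the first part of
\begin{equation}\label{eq:chi}
\int\chi_u^2g\le7d(u)^2,\qquad \psi_z\le6\chi_u\ \text{ on $\{g>0\}$, for $z$ between $0$ and $u$.}
\end{equation}
For the second part we may assume $\chi_u<1/6$. Then $|\ell(u)|\le2\chi_u$ and $\ell(u/2)-\ell(u)/2\le2\chi_u^2$. The concave function $\ell(z)-z\ell(u)/u$ vanishes at $0$ and $u$, so between these points it lies between zero and twice its midpoint value. Thus $|\ell(z)|\le2\chi_u+4\chi_u^2\le3\chi_u$, which gives $\psi_z\le6\chi_u$.

For $b\ge0$, put $\Psi_b=\sup\{\psi_u:u\in U,\ d(u)\le b\}$. Apply \eqref{eq:chi} to the largest and smallest members of a finite set of such $u$, and use monotone convergence. This yields
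\begin{equation}\label{eq:env}
\int\Psi_b^2\,g\le Cb^2 .
\end{equation}

\emph{Step 2: outcomes whose likelihood can double.} Let $\tau(y)=\inf\{|z|:z\in U,\ q_z(y)>2g(y)\}$, with $\inf\emptyset=\infty$. For $v>0$, define
\[
G_v=\{y:\tau(y)\le v\},\qquad \rho(v)=\inf_{u\in U\setminus\{0\}}d(u)\Bigl(1\vee\frac v{|u|}\Bigr).
\]
Then $\rho$ is nondecreasing, $\rho(v)/v$ is nonincreasing, and $\rho(|u|)\le d(u)$.

Fix $u\in U\setminus\{0\}$ and $y\in G_v$ with $g(y)>0$. Choose $z\in U$ with $|z|\le2v$ and $\ell(z)>\log2$. If $z$ is between $0$ and $u$, then $\chi_u\ge1/6$ by \eqref{eq:chi}. Otherwise concavity gives $|\ell(u)|\ge|u/z|\log2$, so $\chi_u\ge1-2^{-|u/z|}$. In both cases $\chi_u\ge\frac16(1\wedge|u|/v)$. Markov's inequality and an infimum over $u$ give
\begin{equation}\label{eq:G}
\int_{G_v}g\le C\rho(v)^2 .
\end{equation}

\emph{Step 3: conservation of mass.} Let $u,u'\in U$ with $|u'|\le|u|=v$ and $v>0$. Write $\bar d=d(u)+d(u')$ and $G=G_v$. We claim that, for an absolute constant $C_*$,
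\begin{equation}\label{eq:key}
h^2(q_u,q_{u'})\le C_*\rho(v)\bar d+C_*\int_G|q_u-q_{u'}| .
\end{equation}
Take any $z\in U$ with $0<|z|\le v$ and $\eta:=d(z)v/|z|\le d(u)$; for instance, $z=u$ qualifies. We have $\rho(v)\le\eta$. The infimum of these $\eta$ is at most $2\rho(v)$, because by \eqref{eq:mono} a point $z\in U$ with $|z|>v$ can be replaced by $v\operatorname{sign}(z)\in U$. So it suffices to prove \eqref{eq:key} with $\eta$ in place of $\rho(v)$.

Outside $G$ we have $q_u,q_{u'}\le2g$. Let
\[
K=\{y\notin G:\ g(y)>0,\ \psi_z(y)\le|z|/(2v)\},
\]
and put $\beta=\ell(z)/z$ on $K$. Then $|\beta|v\le2\psi_zv/|z|\le1$, and
\begin{equation}\label{eq:three}
\int_{K^c}g\le C\eta^2,\qquad\int_K(\beta v)^2g\le C\eta^2,\qquad\Bigl|\int_K\beta v\,g\Bigr|\le C\eta^2 .
\end{equation}
The first two bounds follow from \eqref{eq:G} and $\int\psi_z^2g\le6d(z)^2$. For the third, $|\ell(z)g-(q_z-g)|\le\psi_z^2g$ on $K$. Also, by \eqref{eq:elem}, Cauchy--Schwarz and $d(z)\le\eta$,
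\[
\Bigl|\int_K(q_z-g)\Bigr|=\Bigl|\int_{K^c}(q_z-g)\Bigr|\le d(z)^2+2d(z)\Bigl(\int_{K^c}g\Bigr)^{1/2}\le Cd(z)\eta .
\]
So $|\int_K\ell(z)g|\le Cd(z)\eta$, and we multiply by $v/|z|$.

For $a\in\{0,u,u'\}$, put $\tilde q_a=q_ae^{-\beta a}$ on $K$. There we have
\[
\tilde q_a-q_a=-\beta ag-\beta a(q_a-g)+O(\beta^2v^2g),\qquad |q_a-g|\le3\sqrt g\,|\sqrt{q_a}-\sqrt g| .
\]
Hence \eqref{eq:three}, Cauchy--Schwarz and $\eta\le\bar d$ give
\begin{equation}\label{eq:tilt}
\int_K(\sqrt{\tilde q_a}-\sqrt{q_a})^2\le C\eta^2,\qquad\Bigl|\int_K(\tilde q_a-q_a)\Bigr|\le C\eta\bar d .
\end{equation}

Call a point \emph{outer} if it is not strictly between $0$ and $z$. Both $0$ and $u$ are outer. The concave function $\ell(a)-\beta a$ vanishes at $0$ and $z$, so outside the segment joining them it is nonpositive and does not increase away from the segment. Therefore, if $a,a'\in\{0,u,u'\}$ are outer and $a'$ is between $0$ and $a$, then $\tilde q_a\le\tilde q_{a'}$ on all of $K$. Since $q_a$ and $q_{a'}$ have the same total mass,
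\[
\int_K(\sqrt{\tilde q_a}-\sqrt{\tilde q_{a'}})^2\le\int_K(\tilde q_{a'}-\tilde q_a)\le C\eta\bar d+\int_{K^c}|q_a-q_{a'}| .
\]
The part of the last integral outside $G$ is at most $2\int_{K^c}g\le C\eta^2$. Using \eqref{eq:tilt} on $K$ and \eqref{eq:elem} on $K^c$, we obtain for such pairs
\begin{equation}\label{eq:outer}
h^2(q_a,q_{a'})\le C\eta\bar d+C\int_G|q_a-q_{a'}| .
\end{equation}
This proves the claim when $u'$ is outer and $uu'\ge0$.

If $u'$ is not outer, then $d(u')\le2\eta$ by \eqref{eq:mono}. If $uu'<0$, then $q_u\wedge q_{u'}\le g$ by \eqref{eq:lc}. In either case, \eqref{eq:elem} and \eqref{eq:G} give $\int_Gq_u\wedge q_{u'}\le C\eta^2$, so
\[
\int_G(|q_u-g|+|q_{u'}-g|)\le C\eta^2+\int_G|q_u-q_{u'}| .
\]
Bound $d(u)^2$ by \eqref{eq:outer} for the pair $(u,0)$. Bound $d(u')^2$ in the same way if $u'$ is outer, and by $4\eta^2$ otherwise. The triangle inequality completes the proof of \eqref{eq:key}.

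\emph{Step 4: the weights.} Let $\kappa=256C_*$. Put $w_y(0)=0$, and for $v>0$ put
\[
V_y(v)=\mathbf 1_{G_v}(y)\vee\Psi_{\kappa\rho(v)}(y),\qquad w_y(v)=\sup_{a\ge1}a^{-2}V_y(av).
\]
Since $V_y$ is nondecreasing, so is $w_y$, and the supremum can be taken over rational $a$. Also $w_y(v)/v^2=\sup_{v'\ge v}V_y(v')/v'^2$ is nonincreasing. So $w_y$ is a gauge and is measurable in $y$. By \eqref{eq:env} and \eqref{eq:G},
\[
\int w_y(v)^2g\le\sum_{j\ge0}16^{-j}\int V_y(2^{j+1}v)^2g\le C\sum_{j\ge0}16^{-j}4^{j+1}\rho(v)^2 ,
\]
which proves \eqref{eq:budget}.

If $\bar d>\kappa\rho(v)$, then \eqref{eq:detect} follows from \eqref{eq:key}. Otherwise $w_y(v)\ge\psi_u\vee\psi_{u'}$, and \eqref{eq:detect} follows from
\begin{equation}\label{eq:point}
(\sqrt{q_u}-\sqrt{q_{u'}})^2\le\frac{|q_u-q_{u'}|^2}{q_u+q_{u'}}\le(\psi_u\vee\psi_{u'})\,|q_u-q_{u'}| .
\end{equation}
The last inequality holds because, when $\psi=\psi_u\vee\psi_{u'}<1$, both densities lie in $[(1-\psi)g,(1+\psi)g]$.
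\end{proof}

\begin{lemma}\label{lem:entropy}
Let $f_1,\dots,f_N$ be polynomials of degree at most two on $\R^s$, let $w_1,\dots,w_N$ be gauges, and put $a(\theta)=(w_i(|f_i(\theta)|))_{i\le N}$. For $R>0$ and $0<\epsilon\le1$, any $\epsilon R$-separated set of vectors $a(\theta)$ of Euclidean norm at most $R$ has at most $(2/\epsilon)^{Cs}$ elements.
\end{lemma}

\begin{proof}
Rescale the gauges so that $R=1$. Let $\theta_1,\dots,\theta_M$, with $M\ge2$, give separated vectors, and write $a_{ij}=w_i(|f_i(\theta_j)|)$. Put $\Lambda=4\epsilon^{-2}\log M$. Take independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_N$, and define
\[
k_{ij}=\Pi_i(\Lambda a_{ij}^2),\qquad g_j(\theta)=\prod_{i:\,k_{ij}>0}\left(\frac{f_i(\theta)}{f_i(\theta_j)}\right)^{2k_{ij}} .
\]
No denominator vanishes, because $w_i(0)=0$. The matrix $K_{jl}=g_j(\theta_l)g_l(\theta_j)$ is nonnegative and has unit diagonal.

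Consider the factor contributed to $K_{jl}$ by an index $i$. It equals one if $a_{ij}=a_{il}$. If $a_{ij}>a_{il}$, then $|f_i(\theta_j)|>|f_i(\theta_l)|$ and $k_{ij}\ge k_{il}$. By the gauge property, and with $0^0=1$, the factor is then
\[
\left(\frac{f_i(\theta_l)}{f_i(\theta_j)}\right)^{2(k_{ij}-k_{il})}\le\left(\frac{a_{il}}{a_{ij}}\right)^{k_{ij}-k_{il}} .
\]
The right side has expectation
\[
\exp\{-\Lambda(a_{ij}^2-a_{il}^2)(1-a_{il}/a_{ij})\}\le\exp\{-\Lambda(a_{ij}-a_{il})^2\}.
\]
The case $a_{ij}<a_{il}$ is symmetric. By independence and separation, $\E\sum_{j\ne l}K_{jl}\le M^2e^{-\Lambda\epsilon^2}\le1/4$.

Each $\sum_ik_{ij}$ is Poisson with mean at most $\Lambda$, so it exceeds $3\Lambda$ with probability at most $e^{(e-4)\Lambda}\le M^{-4}$. Hence there is an outcome in which $\sum_{j\ne l}K_{jl}<1$ and every $g_j$ has degree at most $12\Lambda$.

For this outcome $K$ is strictly diagonally dominant, so it has rank $M$. The rank of $(g_j(\theta_l))_{j,l}$ is at most the dimension of the space of polynomials of degree at most $12\Lambda$. The rank of an entrywise product is at most the product of the ranks. Therefore
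\[
M\le\binom{\lfloor12\Lambda\rfloor+s}{s}^2\le\bigl(e(1+12\Lambda/s)\bigr)^{2s}.
\]
With $z=(\log M)/s$, this gives $z\le2+2\log(48/\epsilon^2)+2\log(1+z)$. Since $2\log(1+z)\le z/2+2$, we conclude that $z\le C\log(2/\epsilon)$.
\end{proof}

From now on $\omega$ denotes a location. Inside a Hellinger distance, we identify a matrix $\bX$ with the array of densities $p_\bX=(p_{X_\omega})_\omega$.

\begin{lemma}\label{lem:refine}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let each location of a set $\Omega$ be observed independently with known probability $\pi$, and put $H^2(p,q)=\pi\sum_{\omega\in\Omega}h^2(p_\omega,q_\omega)$. Given $t\ge1$ and a fixed matrix $\bX^0$ with entries in $I\cap\Gamma$, there is an estimator $\bX^1\in\cX$ such that, whenever
\[
H^2(p^*,\bX^0)\le9t\qquad\text{and}\qquad H^2(p^*,\bar\bX)+\Delta(\bar\bX)\le c_0t\ \text{ for some }\bar\bX\in\cX,
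\]
we have $H^2(p^*,\bX^1)\le t$ with probability at least $1-e^{-c_0t}$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $c_0$. Let $S$ be the observed set, and write $\int\phi\,d\nu=\pi\sum_{\omega\in\Omega}\int\phi(\omega,\cdot)$.

\emph{Construction.} Put $\Delta_0=c_0t$ and
\[
\cB=\{\bX\in\cX:\ \Delta(\bX)\le\Delta_0,\ H(\bX,\bX^0)\le4\sqrt t\}.
\]
If $\cB$ is empty, return any member of $\cX$. Otherwise, let $w_{\omega,y}$ be the gauges of Lemma~\ref{lem:weights} at $x=X^0_\omega$. For $\bX,\bX'\in\cB$, define
\begin{gather*}
W_\bX(\omega,y)=w_{\omega,y}(|X_\omega-X^0_\omega|),\qquad \phi_{\bX,\bX'}=(W_\bX\vee W_{\bX'})\operatorname{sign}(p_\bX-p_{\bX'}),\\
T(\bX,\bX')=\sum_{\omega\in S}\phi_{\bX,\bX'}(\omega,Y_\omega)-\frac12\int\phi_{\bX,\bX'}(p_\bX+p_{\bX'})\,d\nu .
\end{gather*}
Let $\bX^1$ be the first member of $\cB$, in a fixed enumeration, that minimizes $\sup_{\bX'\in\cB}T(\bX',\cdot)$ to within $\Delta_0$.

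Now assume the hypotheses, so that $\bar\bX\in\cB$ and $\Delta_0\ge2$. Abbreviate
\[
\overline W_\bX=W_\bX\vee W_{\bar\bX},\qquad\phi_\bX=\phi_{\bX,\bar\bX},\qquad V(\bX)=\int\overline W_\bX|p_\bX-p_{\bar\bX}|\,d\nu .
\]
Sum \eqref{eq:budget} and \eqref{eq:detect} over $\omega$, and use \eqref{eq:elem} to replace $p_{\bX^0}$ by $p^*$ in the former. For every $\bX\in\cB$ this gives
\begin{equation}\label{eq:summed}
\int\overline W_\bX^2\,p^*\,d\nu\le Ct,\qquad H^2(\bX,\bar\bX)\le CV(\bX)+t/4 .
\end{equation}

\emph{Entropy.} Condition on the data, and regard functions as vectors of their values at $(\omega,Y_\omega)$, $\omega\in S$. Put $R=\sup_{\bX\in\cB}\|\overline W_\bX\|_2$. We show that both $\{\overline W_\bX\}$ and $\{\phi_\bX\}$ have $\epsilon R$-nets of size $(2/\epsilon)^{C\Delta_0}$.

At most $\Delta_0^3$ admissible triples have $\Delta(k,s_1,s_2)\le\Delta_0$. Each has $\binom{kr_1}{s_1}\binom{kr_2}{s_2}\le e^{\Delta_0}$ pairs of supports. It is therefore enough to treat one pair of supports. Each $X_\omega-X^0_\omega$ is then a polynomial of degree at most two in $s=s_1+s_2\le\Delta_0$ variables. Lemma~\ref{lem:entropy} gives the required net for $\{W_\bX\}$, chosen among these vectors. Taking maxima with $W_{\bar\bX}$ gives one for $\{\overline W_\bX\}$.

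Next, write $\phi_\bX=\sigma_\bX\overline W_\bX$, where
\[
\sigma_\bX=\mathbf 1\{p_\bX>p_{\bar\bX}\}+\mathbf 1\{p_\bX\ge p_{\bar\bX}\}-1 .
\]
By \eqref{eq:lc}, at a given $(\omega,Y_\omega)$ each indicator states that $X_\omega$ lies in a fixed interval. It is thus determined by the signs of at most two quadratic polynomials. By (F1), both classes of indicators have VC dimension at most $Cs$. For each nonzero point $b$ of the net for $\{\overline W_\bX\}$, apply (F2) with probabilities proportional to $b_\omega^2$. Since $\|b\|_2\le R$, this gives an $\epsilon R$-net of $\{\sigma_\bX b\}$ of size $(2/\epsilon)^{Cs}$. As $\|\phi_\bX-\sigma_\bX b\|_2\le\|\overline W_\bX-b\|_2$, the union of these nets is a $2\epsilon R$-net of $\{\phi_\bX\}$. Halving $\epsilon$ finishes the entropy bound.

\emph{Deviations.} Symmetrization, contraction (using $0\le\overline W_\bX\le1$), \eqref{eq:summed} and (F3) give
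\[
\E R^2\le Ct+8\,\E\sup_{\bX\in\cB}\Bigl|\sum_{\omega\in S}\varepsilon_\omega\overline W_\bX(\omega,Y_\omega)\Bigr|\le Ct+C\sqrt{\Delta_0}\,\E R .
\]
Since $R^2\le|\Omega|$ and $\Delta_0\le t$, it follows that $\E R\le C\sqrt t$. Let
\[
Z=\sup_{\bX\in\cB}\Bigl|\sum_{\omega\in S}\phi_\bX(\omega,Y_\omega)-\int\phi_\bX p^*\,d\nu\Bigr| .
\]
Symmetrization and (F3) give $\E Z\le C\sqrt{\Delta_0t}$. By (F4) and \eqref{eq:summed}, $Z\le C\sqrt{c_0}\,t$ with probability at least $1-e^{-\Delta_0}$.

\emph{Conclusion.} By \eqref{eq:elem} and \eqref{eq:summed},
\[
\Bigl|\int\phi_\bX(p^*-p_{\bar\bX})\,d\nu\Bigr|\le H^2(p^*,\bar\bX)+C\sqrt t\,H(p^*,\bar\bX)\le C\sqrt{c_0}\,t .
\]
So, on the preceding event, $T(\bX,\bar\bX)\le\zeta-V(\bX)/2$ for all $\bX\in\cB$, where $\zeta=C\sqrt{c_0}\,t$. In particular $\sup_\bX T(\bX,\bar\bX)\le\zeta$. Antisymmetry of $T$ and the choice of $\bX^1$ now give
\[
V(\bX^1)/2-\zeta\le T(\bar\bX,\bX^1)\le\zeta+\Delta_0 .
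\]
By \eqref{eq:summed}, $H(p^*,\bX^1)\le\sqrt{c_0t}+(t/4+C\sqrt{c_0}\,t)^{1/2}$. This is at most $\sqrt t$ if $c_0$ is a small enough absolute constant.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
For later use, we allow any set $\Omega$ of locations, sampled with probability $\gamma$. Put $m=\gamma|\Omega|$ and $H^2(p,q)=\gamma\sum_{\omega\in\Omega}h^2(p_\omega,q_\omega)$. For the full matrix, $H^2(p^*,\bX)=m\cL(\bX)$.

Independently give each location a label $(a,j)$, with $a\in\{1,2\}$ and $j\ge1$, with probability $2^{-j-1}$. Let $S^a_j$ be the set of observed locations labeled $(a,j)$. Choose $J\ge1$ with $2^J\ge m$. For $j\le J$, put
\[
\Omega^a_j=\Omega\setminus\bigcup_{l=j+1}^JS^a_l,\qquad\gamma_j=\gamma2^{-j-1},\qquad\pi_j=\frac{\gamma_j}{1-\sum_{l=j+1}^J\gamma_l}\in[\gamma_j,\tfrac43\gamma_j].
\]
Given $S^a_{j+1},\dots,S^a_J$ and their observations, the locations of $\Omega^a_j$ enter $S^a_j$ independently with probability $\pi_j$, and their observations keep their original laws.

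Fix $t\in\{1,2,4,\dots\}$ and $a\in\{1,2\}$. Start from any member of $\cX$. For $j=J,J-1,\dots,1$, update the current matrix by Lemma~\ref{lem:refine}, using $\Omega^a_j$, the batch $S^a_j$, the probability $\pi_j$ and the level $t_j=2^{j-1}t$. Call the result $\bX^{a,t}$.

Suppose that some $\bar\bX\in\cX$ satisfies
\begin{equation}\label{eq:t}
H^2(p^*,\bar\bX)+\Delta(\bar\bX)\le c_0t .
\end{equation}
The second hypothesis of Lemma~\ref{lem:refine} then holds at every stage, because $\pi_j\le\gamma$. The first holds at stage $J$, where every squared distance is at most $2\pi_J|\Omega|\le1$. If stage $j+1$ succeeds, it also holds at stage $j$, because $\Omega^a_j\subseteq\Omega^a_{j+1}$ and $(\pi_j/\pi_{j+1})t_{j+1}\le\frac{16}3t_j$. Hence, except with probability $\sum_je^{-c_0t_j}$,
\[
\gamma\sum_{\omega\in\Omega^a_1}h^2(p^*_\omega,p_{X^{a,t}_\omega})\le4t .
\]
The two chains use disjoint batches, so $\Omega^1_1\cup\Omega^2_1=\Omega$. Let $\widetilde\bX^t$ equal $\bX^{1,t}$ on $\Omega^1_1$ and $\bX^{2,t}$ elsewhere. Since $c_0t\ge2$, a union bound shows that
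\begin{equation}\label{eq:all}
H^2(p^*,\widetilde\bX^{t'})\le8t'\quad\text{for all powers of two }t'\ge t,
\end{equation}
except with probability $2\sum_{i,j\ge0}\exp(-2^{i+j}c_0t)\le3e^{-c_0t}$.

Let $\hat t\in\{1,2,4,\dots\}$ be the least level for which some $\bX\in\cX$ satisfies $H(\bX,\widetilde\bX^{t'})\le4\sqrt{t'}$ for all powers of two $t'\ge\hat t$. Such a level exists because $H^2\le2m$. Let $\widehat\bX$ be the first such $\bX$.

Under \eqref{eq:t} and \eqref{eq:all}, the matrix $\bar\bX$ meets this requirement at level $t$. So $\hat t\le t$, and
\[
H(p^*,\widehat\bX)\le\sqrt{8t}+4\sqrt t\le7\sqrt t .
\]
Finally, choose $\bar\bX$ within a factor two of the infimum of $H^2(p^*,\bX)+\Delta(\bX)$. Take the least power of two $t$ with $c_0t\ge H^2(p^*,\bar\bX)+\Delta(\bar\bX)+\xi$. The failure probability is at most $3e^{-2-\xi}\le e^{-\xi}$. Dividing by $m$ gives the deviation bound, and integrating over $\xi$ gives \eqref{eq:main}.
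\end{proof}

\paragraph{Remark.} Outside Lemma~\ref{lem:weights}, we used \eqref{eq:lc} only to know that the superlevel sets of $x\mapsto p_x(y)$ are intervals. Suppose a noise model has this property and, for some $L\ge1$, satisfies $\psi_u\le L(1\wedge|u|)\le L^2d(u)$ at every base point. Then $w_y(v)=1\wedge Lv$ satisfies \eqref{eq:budget} with constant $L^4$, and satisfies \eqref{eq:detect} by \eqref{eq:point}. So Theorem~\ref{thm:main} holds for this model with a constant depending only on $L$. This covers Cauchy and Student noise.

\subsection{Proof of Corollary \ref{cor:noise}}
All the models satisfy \eqref{eq:lc}. Take $\bX=\bX^*$ in \eqref{eq:main}. It remains to compare each loss with $h^2=h^2(p_x,p_{x'})$.

For Gaussian noise, $\mathrm A=\exp(-(x-x')^2/8\sigma^2)$. For Laplace noise, $\mathrm A=(1+z)e^{-z}$ with $z=|x-x'|/2\sigma$. In both cases $h^2\ge c\min\{1,(x-x')^2/\sigma^2\}$, so $(x-x')^2\le C(\sigma^2+\Xm^2)h^2$.

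For Poisson counts, $b=-2\log\mathrm A=(\sqrt x-\sqrt{x'})^2\le\Xm$. By \eqref{eq:compare}, $(x-x')^2\le4\Xm b\le4\Xm(1+\Xm/2)h^2$.

For one-bit observations, $|F(x)-F(x')|$ is the total variation distance, which is at most $h$. For uniform noise, $h^2=\min\{2,|x-x'|/\sigma\}$, so $|x-x'|\le(\sigma+\Xm)h^2$. \qed

\subsection{Proof of Corollary \ref{cor:sampling}}
Form $\cS'$ by keeping each member of $\cS$ independently with probability $1/2$. Let $\widehat\bX$ be the estimator of Section~\ref{sec:proof} with $\Omega=\cS$, $\gamma=1/2$ and observed set $\cS'$. Conditioning on $\cS$ and then averaging gives, for every $\bX\in\cX$,
\[
\E\sum_{\omega\in\cS}h^2(p^*_\omega,p_{\widehat X_\omega})\le C\Bigl\{\sum_\omega\gamma_\omega h^2(p^*_\omega,p_{X_\omega})+\Delta(\bX)\Bigr\}.
\]
Define $\check X_\omega$ as entry $\omega$ of the same estimator, run with the same labels on $\Omega=\cS\cup\{\omega\}$ with observed set $\cS'\setminus\{\omega\}$. It is independent of the event $\{\omega\in\cS\setminus\cS'\}$, which has probability $\gamma_\omega/2$. On that event it equals $\widehat X_\omega$. Therefore
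\[
\sum_\omega\gamma_\omega\,\E h^2(p^*_\omega,p_{\check X_\omega})=2\,\E\sum_{\omega\in\cS\setminus\cS'}h^2(p^*_\omega,p_{\widehat X_\omega}),
\]
and the result follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
By transposition, assume that the first term of $\Delta$ is at least $\Delta/2$. Both parts use the following construction.

Take $\bQ=[\mathbf I_k\ \mathbf 0]$, and let the columns of $\bB$ cycle through the first $k$ coordinate vectors. Choose $b$ disjoint groups of coordinates in $\R^{r_1}$. For some $\alpha\le1/2$, assign to each group about $\alpha n_1/b$ rows of $\bA$, supported on that group. This produces $kb$ disjoint blocks in $\bX^*$. Each block depends only on the restriction of one column of $\bP$ to one group. For large $n_1,n_2$, each block can be made to contain between $\alpha n_1n_2/(2kb)$ and $2\alpha n_1n_2/(kb)$ entries. Its expected number of observations is then at most $\mu=2\alpha m/(kb)$.

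Each restriction will be indexed by its own uniform $\theta\in\{1,\dots,N\}$, independently across blocks. Data outside a block are then independent of that block's index and data. For $N\ge2$, the KL divergence $\mathrm D(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/N))$ is at least $\frac16\log N$. So, by Fano's inequality, if the mutual information between $\theta$ and the data of its block is at most $\frac16\log N$, every guess of $\theta$ errs with probability at least $1/4$. Apply this to the guess nearest to $\widehat\bX$. The expected squared distance on the block is then at least $1/16$ of the least squared distance between two of its hypotheses.

(a) Let $h_0=h(p_{x_0},p_{x_1})$, which we may assume positive. Take $b=\lfloor s_1/k\rfloor\wedge\lfloor r_1/2\rfloor$ groups of size $N=\lfloor r_1/b\rfloor\ge2$. Then $s_1/3\le kb\le s_1$ and $ekr_1/s_1\le2eN\le N^4$, so $kb\log N\ge\Delta/24$.

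Let each restriction of a column of $\bP$ be the $\theta$th coordinate vector of its group. Let the rows assigned to a group run equally often through $\{x_0,x_1\}^N$. The remaining rows equal $x_0$ on the first group and zero elsewhere. Then $\bX^*\in\cM(k,s_1,s_2)$, all its entries are $x_0$ or $x_1$, and two hypotheses differ on half of a block.

With $\bar p=(p_{x_0}+p_{x_1})/2$, we have $\mathrm D(p_{x_i}\|\bar p)\le\int(p_{x_i}-\bar p)^2/\bar p\le h_0^2$. So the mutual information in a block is at most $\mu h_0^2$. It is at most $\frac16\log N$ for
\[
\alpha=\frac1{12}\min\Bigl\{1,\frac{kb\log N}{mh_0^2}\Bigr\}.
\]
Summing over blocks gives $\mathcal R\ge c\alpha h_0^2\ge c\min\{h_0^2,\Delta/m\}$.

(b) Take $\alpha=1/2$ and $b=\lfloor r_1/3\rfloor$ groups of size three, so that $kb\ge\Delta/10$. Let the rows assigned to a group run equally often through $(1,i,i^2)$, $1\le i\le N$, and let all other rows vanish. Let each restriction of a column of $\bP$ be the coefficient vector of the polynomial $i\mapsto1-2(i-\theta)^2$. The success probability is then $3/4$ for $i=\theta$ and $1/4$ otherwise.

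Put $z=m/\Delta\ge1$. Comparing with the law in which all success probabilities are $1/4$ bounds the mutual information by $\mu/N\le10z/N$. Choose $N=\lceil120z/\log(ez)\rceil$. Then $\log N\ge\frac12\log(ez)$, so $N\log N\ge60z$ and the information condition holds. Two hypotheses differ by a constant Hellinger distance on a fraction $2/N$ of a block. Hence $\mathcal R\ge c/N\ge c\log(ez)/z$. \qed

\end{document}
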